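# THE ENERGY COST OF CONFLICT AVOIDANCE IN LARGE RANDOM ENCOUNTERS ON A PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much energy $n$ agents in the plane must spend, beyond that of straight flight, to stay a distance $R$ apart. The starting and destination positions are drawn at random in the unit square, subject to a spacing of $2R$, and the travel time is one. For $n^{-1+\varepsilon}\le R\le cn^{-1/2}$, where $c$ is a small constant, we prove that with high probability the least extra energy per agent is $\min\{R,n^2R^4\}$ up to a factor $n^{o(1)}$. The law therefore changes at $R=n^{-2/3}$. Below this value it is attained by small random detours. Above it, it is attained by routing the agents along an arithmetic lattice of straight motions that never meet. The lower bound holds for maneuvers of every homotopy type, and is derived from the three-dimensional Kakeya theorem of Wang and Zahl. In the same range of $R$, we also show that the worst case over endpoints with spacing of order $n^{-1/2}$ has extra energy of order $nR^2$ per agent.

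**Key words.** cooperative motion planning, conflict resolution, random instances, Kakeya sets, geometry of numbers.

**AMS subject classifications.** 93C85, 60D05, 42B25, 11H55.

**1. Introduction.** This paper concerns a large number of agents, each of which has to travel between two prescribed points of the plane in a prescribed time. A *conflict* occurs when two of them are less than a distance $R$ apart. If conflicts were allowed, every agent would minimize its energy by flying straight at constant speed. Our aim is to find how much more the best conflict-free maneuver costs.

This optimization problem was posed by Hu, Prandini, and Sastry ([8]), with applications to air traffic control and robotics. They classified maneuvers by pure braids, solved the two-agent case, and gave a convex method for approximating the optimum within one homotopy type. For many agents they selected the type by a randomized heuristic. They observed that its performance was hard to judge, since no theory covered the enormous number of competing types ([8, Remark 7]).

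Later exact solutions for other costs again concern two agents ([9, 10]). For many agents with assigned destinations, the guarantees known to us bound the total cost within a constant factor. Demaine, Fekete, Keldenich, Meijer, and Scheffer ([5]) move well-separated discs in a time proportional to the longest trip. Related bounds are given in [4], and for random instances in [7, 15]. An additive guarantee is available when the agents may exchange destinations ([16]). A constant-factor bound on the total cost does not determine the part due to avoidance, which turns out to be smaller by a power of $n$.

We determine this part for random encounters, up to a factor $n^{o(1)}$. The result applies from the regime where a typical agent faces $n^{\varepsilon}$ conflicts up to the regime where the agents cover a small fixed fraction of the region. The endpoints are assumed to be at least $2R$ apart.

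The first half of the answer has a simple explanation. An agent in the unit square faces about $nR$ conflicts. Stepping aside by $R$ before each one takes a lateral speed of about $nR^2$, hence an extra energy of about $n^2R^4$. We show that this is essentially optimal when $R\le n^{-2/3}$. For larger $R$ it is far from optimal, because a global organization of the traffic reduces the cost to about $R$. At constant density, an agent then avoids about $\sqrt n$ conflicts for little more than the cost of one abrupt sidestep.

Our approach rests on the picture in [8, Section 3.8], where a maneuver is a braid of disjoint thick strings in space-time. For the upper bound we construct a four-dimensional lattice of disjoint straight strings, and show how to pass cheaply from one to another. Lattices of matrices with determinants bounded away from zero are classical and are used in coding theory ([1]). Packings of nonparallel cylinders with positive density go back to [12]. For the lower bound, we show that a cheap maneuver contains many disjoint straight tubes with random directions. We exclude this by combining the Kakeya theorem ([18]) with the container method of Kleitman and Winston ([11]), which was applied to random samples of constraint problems in [2].

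The results are stated in Section 2. The two constructions are given in Sections 3 and 4, and the lower bound is proved in Section 5. Section 6 lists some questions that remain open.

**2. Formulation and main results.** In this section we define the cost of avoidance, state the two main theorems, and collect two tools.

**2.1. Statement of the problem.** A tuple of points is *$r$-separated* if its points are pairwise at least $r$ apart. An *encounter* consists of starting positions $\mathbf a=(a_1,\dots,a_n)$ and destinations $\mathbf b=(b_1,\dots,b_n)$. A *maneuver* $\alpha$ consists of absolutely continuous paths $\alpha_i:[0,1]\to\mathbb R^2$ from $a_i$ to $b_i$. It is *conflict-free* if $(\alpha_1(t),\dots,\alpha_n(t))$ is $R$-separated for every $t$. There are no walls or obstacles. All the maneuvers that we construct are piecewise affine, that is, multi-legged in the sense of [8].

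Let $v_i=b_i-a_i$, and let $\ell_i(t)=a_i+tv_i$ be the *free motion* of agent $i$. The *excess energy* of this agent is

$$E(\alpha_i)\triangleq\frac12\int_0^1\|\dot\alpha_i\|^2dt-\frac12\|v_i\|^2=\frac12\int_0^1\|\dot\alpha_i-v_i\|^2dt.$$

For equal priorities, the problem of [8] is equivalent to finding

$$\Pi\triangleq\inf\Big\{\frac1n\sum_{i=1}^nE(\alpha_i):\ \alpha\text{ is conflict-free}\Big\}.$$

Let $Q=[0,1]^2$ and $\kappa\ge1$.

**DEFINITION 2.1** (Spread encounter). *A random encounter in $Q$ is $\kappa$-spread if $\mathbf a$ and $\mathbf b$ are almost surely $2R$-separated and, for every $k$, any $k$ of the pairs $(a_i,b_i)$ have a joint density bounded by $\kappa^k$.*

EXAMPLE 1. *Let $\mathbf a$ and $\mathbf b$ be independent and uniformly distributed among the $2R$-separated tuples in $Q$, with $8\pi nR^2\le1$. Given all the other points, each point is uniform on a set of area at least $1/2$. Hence this encounter is $4$-spread.*

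**2.2. Main results.** "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $R$ and in the law of the encounter, for fixed $\kappa$ and $\varepsilon$.

**THEOREM 2.2** (Random encounters). *For every $\kappa\ge1$ there are $c_\kappa\in(0,1)$ and $C$ with the following property. Fix $\varepsilon>0$, consider a $\kappa$-spread encounter with $n^{-1+\varepsilon}\le R\le c_\kappa n^{-1/2}$, and set*

$$\Phi\triangleq\min\{R,\ n^2R^4\}.$$

*Then with high probability:*

*(i) some conflict-free maneuver has mean excess energy at most $\Phi\exp(C\sqrt{\log n})$;*

*(ii) in every conflict-free maneuver, at least half of the agents have excess energy at least $n^{-\varepsilon}\Phi$.*

In particular, let $R=n^{-\beta+o(1)}$ lie in this range. Then, with $o(1)$ tending to zero in probability,

$$\Pi=\begin{cases}n^{-\beta+o(1)},&1/2\le\beta\le2/3,\\ n^{2-4\beta+o(1)},&2/3\le\beta<1.\end{cases}$$

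The same law holds for the weighted energy of [8] if the priorities are within a constant factor of each other.

The second theorem makes no assumption on how destinations are assigned.

**THEOREM 2.3** (Evenly spaced encounters). *Fix $\varrho,\varepsilon>0$. Let $n$ be sufficiently large, let $n^{-1+\varepsilon}\le R\le\frac12\varrho n^{-1/2}$, and let $\mathbf a$ and $\mathbf b$ be $\varrho n^{-1/2}$-separated tuples in $Q$. Then some conflict-free maneuver satisfies $E(\alpha_i)\le C_\varrho nR^2$ for every $i$. If all the free motions pass through one point at time $1/2$, then $\Pi\ge c\,nR^2$ with an absolute constant $c>0$.*

Below, $c$ and $C$ denote positive constants that may change from line to line. In statements about random encounters they may depend on $\kappa$, and $n$ is assumed large.

**2.3. Two tools.** Let $\mathcal L$ be the four-dimensional space of affine motions $z:\mathbb R\to\mathbb R^2$. The coordinates $(z(0),z(1))$ and $(z(t),\dot z)$, for any fixed $t$, define the same Lebesgue measure $|\cdot|$ on $\mathcal L$. Consider a $\kappa$-spread encounter, a Borel set $\mathcal A\subset\mathcal L$, an agent $i$, and an integer $k\ge1$. Summing over sets of $k$ agents gives

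$$\Pr\big(\#\{j:\ell_j\in\mathcal A\}\ge k\big)\le(e\kappa n|\mathcal A|/k)^k,\tag{2.1}$$

$$\Pr\big(\#\{j\ne i:\ell_j-\ell_i\in\mathcal A\}\ge k\big)\le\kappa\,(e\kappa n|\mathcal A|/k)^k.\tag{2.2}$$

The relative motions $\ell_j-\ell_i$ have speed at most $3$. The motions with such speed that come within $\rho$ of the origin during a given time interval of length $\tau$ form a set of measure

$$|\mathcal A|\le C\rho(\rho+\tau).\tag{2.3}$$

The second tool is due to Demaine et al. ([5]).

**LEMMA 2.4** (Rearrangement). *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathbf x$ and $\mathbf y$ be $2R$-separated, with $\|x_i-y_i\|\le d$ for all $i$, where $d\ge R$. Then a conflict-free piecewise affine motion with speeds at most $1$ leads from $\mathbf x$ to $\mathbf y$ in time $C_0d$.*

This is the continuous form of [5, Theorems 3 and 4]. These state that labeled tokens on a large rectangular grid, each within $d'$ steps of its target, can reach their targets in $O(d')$ parallel steps without sharing a vertex or swapping along an edge.

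To obtain the lemma, round the coordinates down to a grid of mesh $\sqrt2R$. Distinct agents get distinct vertices. Rounding is monotone in each coordinate, so the squared distances during the straight move to the grid are at least $4R^2(1-s)^2+2R^2s^2\ge R^2$, where $0\le s\le1$. During a parallel step, the distances are at least the mesh divided by $\sqrt2$.

**3. Maneuvers with random waypoints.** We first prove Theorem 2.2(i) in the range where $\Phi=n^2R^4$. As in packet routing ([13]), we perturb the motions at random and apply the Lovász local lemma ([6]). That lemma concerns events determined by independent variables. If each event has probability at most $p$ and shares variables with at most $d$ others, and if $ep(d+1)\le1$, then all the events can be avoided.

**PROPOSITION 3.1.** *A $\kappa$-spread encounter with $n^{-1}\le R\le n^{-2/3}$ has, with high probability, a conflict-free maneuver with mean excess energy at most $n^2R^4\log^5n$.*

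*Proof.* Let $A$ be a large constant, and set $\Delta=AR\log n$ and $M=\lceil AnR\rceil$. Divide $[0,1]$ into $M$ equal windows. For large $n$ we have $\Delta\le1/M$.

Say that agents $i$ and $j$ *meet* at time $t$ if $\|\ell_i(t)-\ell_j(t)\|\le4\Delta$. By (2.3), the relative motions that give a meeting in a fixed window have measure at most $C\Delta/M\le Cn^{-1}\log n$, with $C$ independent of $A$. By (2.2), with high probability every agent meets at most $B\log n$ others in every window, where $B$ depends only on $\kappa$. Fix an encounter with this property.

Choose the values $\zeta_i(k/M)$, $0\le k\le M$, independently and uniformly in the disc of radius $\Delta$ about the origin. Extend each offset $\zeta_i$ affinely on the windows. For each pair $i,j$ and each window, consider the event that $\ell_i+\zeta_i$ and $\ell_j+\zeta_j$ come closer than $2R$ in that window.

This can happen only while $i$ and $j$ meet. The meeting times in the window form an interval, on which the perturbed relative position moves affinely by at most $12\Delta$. So the event implies a distance below $3R$ at one of at most $13\Delta/R$ fixed times. At a fixed time, $\zeta_i(t)$ has density at most $4/(\pi\Delta^2)$, because one of the two interpolation weights is at least $1/2$. The event therefore has probability at most

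$$\frac{13\Delta}{R}\cdot\frac{36R^2}{\Delta^2}\le\frac{500}{A\log n}.$$

It shares variables with at most $6B\log n$ other nonempty events. If $A$ is large in terms of $B$, the local lemma gives offsets for which the motions $\ell_i+\zeta_i$ are always $2R$-separated. Note that $\|\dot\zeta_i\|\le2\Delta M$.

It remains to correct the endpoints. Let $s_i$ be the first time in $[0,1/2]$ at which $\ell_i$ is within $(3C_0+4)\Delta$ of another free motion, with $s_i=1/2$ if there is none. If $s_i\ge\Delta$, replace $\zeta_i(t)$ on $[0,s_i]$ by $(t/s_i)\zeta_i(s_i)$. All offsets remain at most $\Delta$, so the separation is preserved.

Now apply Lemma 2.4, with $d=3\Delta$, to the agents with $s_i<\Delta$ only. Speeding up the resulting motion by the factor $3C_0$ takes them from $a_i$ to $\ell_i(\Delta)+\zeta_i(\Delta)$ during $[0,\Delta]$. They stay within $3C_0\Delta$ of their starting positions. Each remaining agent stays within $3\Delta$ of its own starting position, which is more than $(3C_0+4)\Delta$ from all the others. Hence no conflict arises.

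Treat the destinations symmetrically, with $s_i'$ in place of $s_i$. The resulting maneuver satisfies

$$E(\alpha_i)\le C\Delta^2\Big(M^2+\frac1{s_i+\Delta}+\frac1{s_i'+\Delta}\Big).\tag{3.1}$$

By (2.2) and (2.3), $\Pr(s_i\le s)\le Cn\Delta(s+\Delta)$ for $s<1/2$. Summing over dyadic values of $s$ bounds the expectation of $1/(s_i+\Delta)$ by $C(1+n\Delta\log n)$, and likewise for $s_i'$. Since $nR\ge1$, the right-hand side of (3.1) has expectation at most $Cn^2R^4\log^4n$. Markov's inequality, applied to its mean over $i$, completes the proof. $\square$

**4. Maneuvers along a lattice of lanes.** We now construct maneuvers whose excess energy is close to $R$. The agents travel along fixed affine motions, called *lanes*, and occasionally transfer between them. A parameter $D$, later taken slightly larger than $R$, measures the clearance between lanes.

**4.1. The lanes.** The next lemma says that the lanes never meet, and yet approximate every affine motion.

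**LEMMA 4.1** (Lattice of lanes). *There are absolute constants $c_1\in(0,1)$ and $C$ such that, for every $D>0$, some lattice $\Lambda\subset\mathcal L$ has the following properties. Here $I$ is any compact interval of positive length.*

*(a) $\|\lambda(t)\|\,\|\dot\lambda\|\ge c_1D$ for all nonzero $\lambda\in\Lambda$ and all $t$.*

*(b) Let $z\in\mathcal L$, let $u,u'$ be orthonormal vectors, and let $r,r'>0$ satisfy $rr'\ge D|I|/4$. Then some $\lambda\in\Lambda$ satisfies $|u\cdot(\lambda-z)|\le r$ and $|u'\cdot(\lambda-z)|\le r'$ on $I$.*

*(c) At most $C$ elements of $\Lambda$ satisfy $\|\lambda\|\le4\sqrt{D|I|}$ throughout $I$.*

*Proof.* Write $y^\perp=(-y_2,y_1)$, and let $\Lambda_0$ be the lattice of motions

$$z(t)=(p+\sqrt3\,q)+t\,(p-\sqrt3\,q)^\perp,\qquad p,q\in\mathbb Z^2.$$

For every $t$,

$$\det(z(t),\dot z)=\|p\|^2-3\|q\|^2.\tag{4.1}$$

If this integer is zero, then $3$ divides both coordinates of $p$, and hence both coordinates of $q$. By descent, $p=q=0$. Thus $|\det(z(t),\dot z)|\ge1$ for nonzero $z\in\Lambda_0$.

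Let $I=[t,t+\tau]$, and let $\rho,\rho'>0$ satisfy $\rho\rho'=\tau$. Define a linear map from $\mathcal L$ to the $2\times2$ matrices by

$$F(z)=\begin{pmatrix}u\cdot z(t)/\rho&u\cdot z(t+\tau)/\rho\\u'\cdot z(t)/\rho'&u'\cdot z(t+\tau)/\rho'\end{pmatrix}.$$

This map preserves volume, and $\det F(z)=\pm\det(z(t),\dot z)$. So the lattice $F(\Lambda_0)$ has a fixed covolume, and its nonzero elements have Euclidean norm at least $1$. By Minkowski's second theorem ([3]), the product of its successive minima is bounded. Each of them is therefore bounded, and the covering radius is at most an absolute constant $C_1\ge1$.

It follows that every $z\in\mathcal L$ is approximated by an element of $\Lambda_0$ with errors at most $C_1\rho$ and $C_1\rho'$ in the directions $u$ and $u'$. This holds at both ends of $I$, hence on all of $I$.

Set $\Lambda=\frac{\sqrt D}{2C_1}\Lambda_0$. The errors become $\sqrt D\rho/2$ and $\sqrt D\rho'/2$, which proves (b). Equation (4.1) gives (a) with $c_1=1/(4C_1^2)$. For (c), take $\rho=\rho'=\sqrt\tau$. The lanes in question correspond to points of the $1$-separated set $F(\Lambda_0)$ with entries bounded by $8C_1$. $\square$

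REMARK 1. *The sign of (4.1), evaluated on the difference of two lanes, tells on which side they pass each other. Between transfers, the braid type is thus selected by one integral quadratic form.*

**4.2. Changing lanes.** Neighboring lanes on an interval of length $\tau$ are about $\sqrt{D\tau}$ apart, and a direct transfer across this distance is too expensive. We use instead a third lane that passes close to both, and repeat this recursively.

**DEFINITION 4.2** (Itinerary). *An itinerary from $\lambda_0$ to $\lambda_q$ on $[t_0,t_{q+1}]$ consists of lanes $\lambda_0,\dots,\lambda_q\in\Lambda$ and transfer times $t_1\le\dots\le t_q$ in this interval. The lane $\lambda_j$ is in use between $t_j$ and $t_{j+1}$. The gap of transfer $j$ is $\|\lambda_j(t_j)-\lambda_{j-1}(t_j)\|$. The velocity $\omega(t)$ of the itinerary is that of the lane in use.*

Adding a fixed lane to all the lanes of an itinerary leaves its gaps unchanged.

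**LEMMA 4.3** (Lane change). *Let $\lambda\in\Lambda$ satisfy $\|\lambda\|\le r$ on an interval $I$ of length $\tau$. Set $w=r/\tau$ and assume $rw\ge D$. For every real $K\ge4$ and integer $k\ge0$, there is an itinerary from $0$ to $\lambda$ on $I$ with $2^k$ transfers, each of gap at most $(10/K)^kr$, such that*

$$\sup_I\|\omega\|\le\big(3(10K)^k-1\big)w,\qquad\int_I\|\omega\|^2dt\le400^kKrw.$$

*Proof.* Note that $\|\dot\lambda\|\le2w$. For $k=0$, a single transfer suffices. We proceed by induction on $k$.

Let $I'$ be the interval of length $\tau/K$ concentric with $I$. Write the value of $\lambda$ at the midpoint as $hu$, with $0\le h\le r$ and $\|u\|=1$, and set $u'=u^\perp$. Then $\|\lambda-hu\|\le r/K$ on $I'$.

Apply Lemma 4.1(b) on $I'$ to the motion that runs from $-2ru$ to $2ru$, with tolerances $r$ and $r/K$. This is allowed because $r^2/K\ge D|I'|$. We get a lane $\chi$ with $|u'\cdot\chi|\le r/K$ on $I'$. Its component $u\cdot\chi$ increases from a value in $[-3r,-r]$ to a value in $[r,3r]$. Therefore

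$$\|\dot\chi\|\le7Kw,\qquad\|\dot\lambda-\dot\chi\|\le8Kw.$$

Let $t_1\le t_2$ be the times in $I'$ at which $u\cdot\chi$ equals $0$ and $h$. Then $\|\chi(t_1)\|\le r/K$ and $\|\lambda(t_2)-\chi(t_2)\|\le2r/K$. The intervals

$$I_1=[t_1-\tau/K^2,\ t_1],\qquad I_2=[t_2,\ t_2+\tau/K^2]$$

lie in $I$. We have $\|\chi\|\le\tilde r$ on $I_1$ and $\|\lambda-\chi\|\le\tilde r$ on $I_2$, where $\tilde r=10r/K$. The corresponding parameters are $\tilde w=10Kw$ and $\tilde r\tilde w=100rw\ge D$.

Apply the induction hypothesis to $\chi$ on $I_1$ and to $\lambda-\chi$ on $I_2$, and add $\chi$ to the second itinerary. Use lane $0$ before $I_1$, lane $\chi$ between $I_1$ and $I_2$, and lane $\lambda$ after $I_2$.

The number of transfers and the gaps are as claimed. The speed is at most

$$7Kw+\big(3(10K)^{k-1}-1\big)10Kw\le\big(3(10K)^k-1\big)w.$$

Using $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ on $I_2$, we also obtain

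$$\int_I\|\omega\|^2dt\le3\cdot400^{k-1}K\cdot100rw+(49K+98+4)rw\le400^kKrw.\qquad\square$$

**4.3. Diffuse encounters.** A lane has room for a small multiple of $D^2/R^2$ agents. The next condition prevents overloading. It involves a small absolute constant $c_2$, which is fixed in the proof of Theorem 4.5.

**DEFINITION 4.4** (Diffuse encounter). *Let $D=2^{-N}$ with $N\ge1$ an integer. Two agents are companions on an interval $I$ if their free motions are within $2\sqrt{D|I|}$ of each other throughout $I$. An encounter is $D$-diffuse if every agent has at most $c_2D^2/R^2$ companions, itself included, on each of the intervals $[0,2^{-j}]$ and $[1-2^{-j},1]$, $0\le j\le N$.*

**THEOREM 4.5** (Routing along lanes). *Consider a $D$-diffuse encounter in $\mathbb R^2$ such that $\mathbf a$ and $\mathbf b$ are $2R$-separated and $\|v_i\|\le2$ for all $i$. Then some conflict-free maneuver satisfies*

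$$E(\alpha_i)\le D\exp\big(C\sqrt{\log(1/D)}\big),\qquad i=1,\dots,n,$$

*where $C$ is an absolute constant.*

*Proof.* We write $G$ for $\exp(C\sqrt N)$, where the absolute constant $C$ may increase from line to line.

*Step 1: itineraries.* For $0\le j\le N$, use Lemma 4.1(b) to choose a lane $\lambda_i^j$ within $\sqrt{D2^{-j}}$ of $\ell_i$ on $[0,2^{-j}]$. Then

$$\|\dot\lambda_i^j-v_i\|\le2\sqrt{D2^j}\le2.\tag{4.2}$$

Agent $i$ uses $\lambda_i^N$ on $[0,D/2]$. On $I_j=[2^{-j-1},2^{-j}]$, for $j=N,\dots,1$, it changes from $\lambda_i^j$ to $\lambda_i^{j-1}$ as follows.

The difference $\lambda_i^{j-1}-\lambda_i^j$ has norm at most $r=4\sqrt{D|I_j|}$ on $I_j$. By Lemma 4.1(c), it takes at most $C$ values as $i$ varies. For each value, fix one itinerary from Lemma 4.3. Agent $i$ follows that itinerary with $\lambda_i^j$ added.

Here $rw=16D$ and $\sqrt D\le w\le6$. To choose $k$ and $K$, put $H=\log(1/w)$, so that $H\le N$.

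- If $H\le16$, take $k=0$ and $K=4$. The speed is at most $12$ and the gap is at most $16e^{16}D$.
- If $H>16$, take $k=\lfloor\sqrt H\rfloor$ and $10K=e^{H/k}$. Then $4\le K\le e^{2\sqrt H}$ and $(10K)^kw=1$. The speed is at most $3$ and each gap is at most $100^k\cdot16D$.

In both cases there are at most $G$ transfers, and both the sum of the gaps and $\int\|\omega\|^2$ are at most $DG$.

On $[1/2,1]$, carry out the same construction with time reversed and with the same lane $\lambda_i^0$. Let $\omega_i$ be the velocity of the full itinerary of agent $i$. By (4.2),

$$\sup\|\omega_i\|\le16,\qquad\int_0^1\|\omega_i-v_i\|^2dt\le DG.\tag{4.3}$$

The gaps of each agent sum to at most $DG$. Its itinerary begins within $D$ of $a_i$ and ends within $D$ of $b_i$. All the agents together use at most $G$ distinct transfer times.

*Step 2: seats.* Suppose that two agents use the same lane at some time in $I_j$ and have the same difference $\lambda_i^{j-1}-\lambda_i^j$. Then they have the same $\lambda_i^j$, so they are companions on $[0,2^{-j}]$. The same reasoning applies on $[0,D/2]$ and on $[1/2,1]$. Hence no lane is used by more than $Cc_2D^2/R^2$ agents at once.

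By Lemma 4.1(a) and (4.3), distinct lanes in use are at least $c_1D/32$ apart. Call the points of $2R\mathbb Z^2$ within $c_1D/128$ of the origin *seats*. Diffuseness implies $D\ge R/\sqrt{c_2}$. We may therefore fix $c_2$ so small that $c_1D/64\ge2R$ and that there are enough seats for the agents of any lane.

Between consecutive transfer times, give distinct seats to the agents of each lane. Let the position of an agent be the position of its lane plus its seat. This motion is $2R$-separated, but it has jumps. We count among them the jumps from $\mathbf a$ at time $0$ and to $\mathbf b$ at time $1$. There are at most $G$ jump times, and no agent jumps by more than $DG$.

*Step 3: removing the jumps.* At each jump time, interrupt the motion of all agents and insert the rearrangement of Lemma 2.4, with $d=DG$. This gives continuous conflict-free paths $\psi_i$ on $[0,1+S]$, where $S\le DG$. In particular, $S$ is bounded by an absolute constant. By (4.3),

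$$\int_0^{1+S}\|\dot\psi_i-v_i\|^2dt\le DG+9S.$$

Set $\alpha_i(t)=\psi_i((1+S)t)$. Then $\dot\alpha_i-v_i=(1+S)(\dot\psi_i-v_i)+Sv_i$, and so $E(\alpha_i)\le DG$. $\square$

**COROLLARY 4.6.** *A $\kappa$-spread encounter with $n^{-1}\le R\le c_\kappa n^{-1/2}$ has, with high probability, a conflict-free maneuver in which every agent has excess energy at most $R\exp(C\sqrt{\log n})$.*

*Proof.* Choose $D=2^{-N}$ and $m$ by

$$R\log n\le D<2R\log n,\qquad m=\lfloor c_2D^2/R^2\rfloor\ge c\log^2n.\tag{4.4}$$

The motions with norm at most $2\sqrt{D|I|}$ on an interval $I$ form a set of measure $16\pi^2D^2$. By (2.2), the probability that a given agent has at least $m$ other companions on $I$ is at most $\kappa(C\kappa nR^2)^m$. This is at most $\kappa2^{-m}$ if $c_\kappa$ is small. There are $O(n\log n)$ choices of agent and interval. So the encounter is $D$-diffuse with high probability, and Theorem 4.5 applies. $\square$

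Proposition 3.1 and Corollary 4.6 together prove Theorem 2.2(i).

REMARK 2. *Both constructions are effective. The offsets of Section 3 can be found by the resampling algorithm of [14]. The lanes needed for an encounter in $Q$ have integer coordinates of size $O(D^{-1/2})$ and can be found by enumeration. The rearrangements are computed by the algorithm of [5]. No search over homotopy types is involved.*

**4.4. Evenly spaced encounters.** An arbitrary encounter need not be diffuse. Following Valiant and Brebner ([17]), we split it at random intermediate points.

*Proof of Theorem 2.3.* Constants may now depend on $\varrho$. Let $\eta=A\sqrt nR$, where $A\ge3$ is a large constant. If $\eta>1$, then Lemma 2.4 with $d=2$, run in unit time, gives $E(\alpha_i)\le C\le CA^2nR^2$. So assume $\eta\le1$.

Choose waypoints $g_1,\dots,g_n$ in turn. The point $g_i$ is uniform among the points within $\eta$ of $\ell_i(1/2)$ that are at least $2R$ from all earlier waypoints. At most half of each disc is excluded. Hence the joint law of any $k$ waypoints is at most $2^k$ times the law of independent uniform points in their discs.

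Take $D$ and $m$ as in (4.4), and consider the encounter $(\mathbf a,\mathbf g)$. If $i$ and $j$ are companions on $[0,\tau]$ or on $[1-\tau,1]$, then

$$\|a_i-a_j\|\le r,\qquad\|g_i-g_j\|\le r',$$

where $r$ and $r'$ are $2\sqrt{D\tau}$ and $6\sqrt{D/\tau}$, in an order determined by the interval. For fixed $i$, at most $C(1+nr^2)$ agents satisfy the first inequality. Since $rr'=12D$,

$$C(1+nr^2)\min\{1,r'^2/\eta^2\}\le C\Big(1+\frac{144D^2}{A^2R^2}\Big)\le\frac m{4e}$$

for large $A$ and $n$. Summing over sets of $m$ agents, we find that $i$ has at least $m$ other companions with probability at most $2\cdot2^{-m}$. The same estimate holds for $(\mathbf g,\mathbf b)$. Thus some choice of $\mathbf g$ makes both encounters $D$-diffuse.

All trips in these two encounters have length at most $2$. Apply Theorem 4.5 to each, and run the two maneuvers one after the other at double speed. Because $nR\ge n^\varepsilon$, this gives

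$$E(\alpha_i)\le C\eta^2+R\exp(C\sqrt{\log n})\le CnR^2.$$

For the last assertion, let $o$ be the common point. The Cauchy–Schwarz inequality on each half of $[0,1]$ gives $E(\alpha_i)\ge2\|\alpha_i(1/2)-o\|^2$. A disc of radius $r$ holds at most $(1+2r/R)^2$ agents. So at least half of the agents are at distance at least $c\sqrt nR$ from $o$ at time $1/2$. $\square$

**5. A lower bound for all homotopy types.** In this section we prove Theorem 2.2(ii). Decreasing $\varepsilon$ strengthens the statement, so we assume $\varepsilon\le1/4$. Set

$$\tau_0=\max\Big\{\sqrt R,\frac1{nR}\Big\},\qquad\tau=\frac1{\lceil n^{-\varepsilon/4}/\tau_0\rceil},\qquad\theta=n^{-\varepsilon/8},\qquad\delta=\frac R{20\tau}.$$

Then $\tau_0\le n^{-\varepsilon}$, and for large $n$,

$$\sqrt\Phi=\frac R{\tau_0}\le\tau_0,\qquad\tfrac12n^{\varepsilon/4}\tau_0\le\tau\le n^{\varepsilon/4}\tau_0,\qquad\frac1{20n}\le\delta\le\frac\theta{20}.\tag{5.1}$$

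Divide $[0,1]$ into windows of length $\tau$. There are at most $n$ of them.

**5.1. From maneuvers to disjoint tubes.** We shall magnify space and time in one window by the factor $1/\tau$. For $y,v\in\mathbb R^2$, define the tube

$$T_\delta(y,v)=\{(w,s)\in\mathbb R^2\times[0,1]:\ \|w-y-sv\|\le\delta\}.$$

Define the set of *labels* by

$$Z=\big(\theta\mathbb Z^2\cap[0,1/\tau]^2\big)\times\big(\delta\mathbb Z^2\cap[-2,2]^2\big).$$

Its cardinality $|Z|$ is within an absolute constant factor of $(\theta\tau\delta)^{-2}$. The label of agent $i$ in the window $[t_0,t_0+\tau]$ is obtained by rounding $(\ell_i(t_0)/\tau,\ v_i)$ down to this grid. It depends only on the encounter. Each label corresponds to a set of free motions of measure $(\theta\tau\delta)^2\le C/|Z|$.

A *candidate* with label $(x,v)$ is a triple $(x,v,y)$ with $y\in\delta\mathbb Z^2$ and $\|y-x\|\le4\theta$. Its tube is $T_\delta(y,v)$. The set $W$ of candidates has at most $n^C$ elements. We make it a graph by joining two candidates when their tubes intersect and their velocities differ by at least $\theta$.

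**LEMMA 5.1.** *Suppose that in some conflict-free maneuver at least $n/2$ agents have $E(\alpha_i)<n^{-\varepsilon}\Phi$. Then there are a window and an independent set in $W$ such that, in this window, at least $n/4$ agents have labels that occur in the independent set.*

*Proof.* For each of these agents, let $\xi_i=\alpha_i-\ell_i$. Then $\int_0^1\|\dot\xi_i\|^2\le2n^{-\varepsilon}\Phi$. By the Cauchy–Schwarz inequality and (5.1),

$$\|\xi_i(t)\|\le\sqrt2\,n^{-\varepsilon/2}\tau_0\le\theta\tau,\qquad0\le t\le1.\tag{5.2}$$

On at least half of the windows, the integral of $\|\dot\xi_i\|^2$ is at most $4\tau n^{-\varepsilon}\Phi$. Hence one window $[t_0,t_0+\tau]$ has this property for at least $n/4$ of these agents. For each of them, throughout the window,

$$\|\xi_i(t)-\xi_i(t_0)\|\le2\tau n^{-\varepsilon/2}\sqrt\Phi\le2n^{-\varepsilon/4}R\le\delta\tau.\tag{5.3}$$

Let $(x,v)$ be the label of such an agent, and round $\alpha_i(t_0)/\tau$ down to $y\in\delta\mathbb Z^2$. By (5.2), $(x,v,y)$ is a candidate. By (5.3),

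$$\|\alpha_i(t_0+s\tau)/\tau-y-sv\|\le(1+2\sqrt2)\delta\le4\delta,\qquad0\le s\le1.$$

If the tubes of two such agents intersected, the agents would come within $10\delta\tau=R/2$ of each other. So their candidates form an independent set. $\square$

**5.2. Intersections forced by the Kakeya theorem.** We use the following case of [18, Theorem 1.2].

**THEOREM 5.2** (Wang and Zahl). *For every $\sigma>0$ there is $c_\sigma>0$ with the following property. Let $0<\delta'\le1$, and consider tubes $T_k=T_{\delta'}(y_k,v_k)$ with $\|y_k\|\le4$, $\|v_k\|\le1$, and $\delta'$-separated velocities $v_k$. Then*

$$\Big|\bigcup_kT_k\Big|\ge c_\sigma(\delta')^{\sigma}\sum_k|T_k|.$$

The result is stated in [18] for round tubes of unit length in the unit ball. The form above differs only in the constants. Indeed, each $T_k$ contains a round tube of radius $c\delta'$ and length $1/2$, and these tubes can be sorted into boundedly many groups, each contained in a ball of radius $1/2$.

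**PROPOSITION 5.3** (Many intersections). *Fix $\gamma\in(0,1)$ and let $n$ be large. Every set of at least $\gamma|Z|$ candidates with distinct labels contains at least $n^{-1+\varepsilon/20}|Z|^2$ ordered adjacent pairs.*

*Proof.* Constants may depend on $\gamma$. Partition the velocity plane into a grid of half-open squares of side $\theta$. A *bundle* consists of the given candidates that have the same $x$ and have velocities in the same square.

Let $\bar v$ be the center of that square. The affine map

$$(w,s)\mapsto\big((w-x-s\bar v)/\theta,\ s\big)$$

takes the tubes of the bundle to tubes as in Theorem 5.2, with $\delta'=\delta/\theta$. Their velocities are $\delta'$-separated because the labels are distinct. Take $\sigma=\varepsilon/64$. For large $n$, the union of the tubes of each bundle then has volume at least $\theta^{1/4}$ times the sum of their volumes.

At height $s$, this union lies within $6\theta$ of $x+s\bar v$. So the bundles belonging to one velocity square have bounded overlap. Let $U_j$ be the union of all the given tubes with velocity in square $j$, and let $f=\sum_j\mathbf 1_{U_j}$. It follows that

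$$\int f\ge c\,\theta^{1/4}\delta^2|Z|.$$

All the tubes lie in a box $\Omega$ of volume at most $C\tau^{-2}$. The mean of $f$ over $\Omega$ is thus at least $c\,\theta^{-7/4}$, which exceeds $18$ for large $n$.

Each square touches nine squares, itself included. Velocities in squares that do not touch differ by at least $\theta$. Summing over the ordered adjacent pairs of given candidates, with tubes $T$ and $T'$, we get

$$\sum|T\cap T'|\ \ge\ \int f(f-9)\ \ge\ \frac1{2|\Omega|}\Big(\int f\Big)^2\ \ge\ c\,\theta^{1/2}\delta^4\tau^2|Z|^2.$$

The axes of two adjacent tubes are within $2\delta$ of each other for a time at most $4\delta/\theta$. Hence $|T\cap T'|\le4\pi\delta^3/\theta$, and the number of pairs is at least $c\,\theta^{3/2}\delta\tau^2|Z|^2$. Finally, (5.1) and $\tau_0\ge1/(nR)$ give

$$\theta^{3/2}\delta\tau^2=\frac{\theta^{3/2}R\tau}{20}\ge\frac{n^{-1+\varepsilon/16}}{40}.\qquad\square$$

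**5.3. Proof of Theorem 2.2(ii).** Proposition 5.3 concerns a positive fraction of all labels, whereas the agents may occupy very few of them. The following version of the container method of [11] bridges this difference.

**LEMMA 5.4** (Containers). *Let $W$ be a finite graph whose vertices carry labels from a finite set $Z$, with adjacent vertices having different labels. Let $\gamma,p\in(0,1)$. Suppose that every set of at least $\gamma|Z|$ vertices with distinct labels contains at least $p|Z|^2$ ordered adjacent pairs. Then there is a family $\mathcal C$ of subsets of $Z$, each of size at most $4\gamma|Z|$, such that*

$$|\mathcal C|\le(|W|+1)^{(1+\log|W|)/(\gamma p)}$$

*and the labels of any independent set all lie in one member of $\mathcal C$.*

*Proof.* See Appendix A. $\square$

By Proposition 5.3, the lemma applies to our graph with $p=n^{-1+\varepsilon/20}$ and any fixed $\gamma$. The resulting family $\mathcal C$ does not depend on the encounter, and

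$$\log|\mathcal C|\le C\gamma^{-1}n^{1-\varepsilon/20}\log^2n=o(n).$$

Fix a window and a member of $\mathcal C$. The corresponding set of free motions has measure at most $C\gamma$. By (2.1), it contains the free motions of at least $n/4$ agents with probability at most $(4eC\kappa\gamma)^{\lceil n/4\rceil}$. This is at most $e^{-n}$ if $\gamma$ is small in terms of $\kappa$.

Sum over the windows and the members of $\mathcal C$. The conclusion of Lemma 5.1 then has probability at most $n|\mathcal C|e^{-n}\le e^{-n/2}$. Outside this event, no conflict-free maneuver satisfies the hypothesis of that lemma. This proves Theorem 2.2(ii). $\square$

**6. Conclusions and future directions.** For spread random encounters with $n^{-1+\varepsilon}\le R\le c_\kappa n^{-1/2}$, the least mean excess energy over all homotopy types is $\min\{R,n^2R^4\}\,n^{o(1)}$ with high probability. This gives a benchmark for methods that select a type when the number of agents is large. For evenly spaced endpoints, the worst case has order $nR^2$, and it is attained when all the free motions pass through one point at mid-time.

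Several questions remain. We have not determined the factor $n^{o(1)}$, and the lane construction needs a small density and endpoints spaced by $2R$. Its transfers involve abrupt changes of velocity, so the law may be different under a bound on acceleration. It would also be of interest to know whether a decentralized rule, without lanes agreed upon in advance, can improve on $n^2R^4$ by a power of $n$.

### Appendix A. Proof of Lemma 5.4.

For $S\subset W$ and $z\in Z$, let $S_z$ be the set of vertices of $S$ with label $z$. Give each vertex of $S_z$ the weight $1/(|Z|\,|S_z|)$, and denote the resulting measure by $\nu_S$. Then $\nu_S(S)$ is the fraction of labels that occur in $S$. Let $H(S)$ be the set of vertices of $S$ whose neighbors in $S$ have total weight at least $\gamma p$.

We claim that

$$\nu_S(S\setminus H(S))<2\gamma.\tag{A.1}$$

Suppose not. Choose one vertex uniformly and independently from each nonempty $S_z$, and keep those outside $H(S)$. The number kept is at most $|Z|$ and has expectation at least $2\gamma|Z|$. It is therefore at least $\gamma|Z|$ with probability at least $\gamma$. By hypothesis, the expected number of ordered adjacent pairs kept is at least $\gamma p|Z|^2$.

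On the other hand, adjacent vertices have different labels. So this expectation equals $|Z|^2\sum\nu_S(u)\nu_S(u')$, where the sum runs over ordered adjacent pairs in $S\setminus H(S)$. By the definition of $H(S)$, this is less than $\gamma p|Z|^2$. The contradiction proves (A.1).

Given an independent set $X$, start with $S=W$ and repeat the following step as long as $\nu_S(S)>4\gamma$.

- If $X$ meets $H(S)$, choose a vertex of $X\cap H(S)$ and delete its neighbors from $S$.
- Otherwise, delete $H(S)$ from $S$.

The inclusion $X\subset S$ is preserved. Each step deletes a set of $\nu_S$-weight at least $\gamma p$. In the second case this follows from (A.1).

Let $h(k)=1+\frac12+\dots+\frac1k$, with $h(0)=0$, and consider the potential $|Z|^{-1}\sum_zh(|S_z|)$. It is nonnegative and initially at most $1+\log|W|$. Since $h(k)-h(k-j)\ge j/k$, each step lowers it by at least the deleted weight. Hence there are at most $(1+\log|W|)/(\gamma p)$ steps.

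Each step is specified by one of at most $|W|+1$ choices, and the sequence of choices determines the final set $S$. Let $\mathcal C$ consist of the sets of labels occurring in these final sets. This family has the required properties. $\square$
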